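\documentclass[letterpaper,10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\title{An elementary proof of error bounds for operator inference with noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions of models learned from noisy data are delicate to analyze because the same random operators act at every time step. For operator inference with re-projection, Uy, Wang, Wen, and Peherstorfer bounded the bias and the mean-squared error of the predicted states by polynomials in the noise-to-signal ratio that start at second order. This work derives both bounds from one scalar inequality, which needs only the moments of a normal random variable and the inequality of arithmetic and geometric means. Expansions into Kronecker products, norms of random matrices, and concentration inequalities are all avoided. A separate counting argument gives explicit constants for linear systems, which correct an exponent in the original ones, improve on the corrected values, and are attained by some autonomous systems.
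\end{abstract}

\section{Introduction}

Predictions of models learned from noisy data are delicate to analyze because the same random operators act at every time step. The main theoretical result of Uy, Wang, Wen, and Peherstorfer \cite[Propositions~7 and~8]{UWWP} concerns polynomial models learned with operator inference and re-projection. It bounds the bias and the mean-squared error (MSE) of the predicted states by polynomials in the noise-to-signal ratio that have no constant and no linear term. We prove this result with the same hypotheses, the same degrees, and for all noise levels. The idea is to work with the individual entries of the operator error rather than with its matrix blocks. The state error and its squared norm are both ordinary polynomials in these entries, and the expectation of a monomial can be bounded without knowing how its factors are correlated. One short lemma therefore gives both bounds.

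Operator inference was introduced in \cite{PW} and is surveyed in \cite{KPW}. Re-projection is due to \cite{P}, and we use the variant in \cite{QKPW}. More recent work selects training data with Bayesian operator inference \cite{MGC}, bounds operator errors in a streaming setting \cite{Koike}, and compares single-step with multi-step predictors of linear systems \cite{SLPM}. We know of no proof of the bounds considered here other than that of \cite{UWWP}, which relies on estimates for the spectral norm of Gaussian matrices \cite{V}. We keep three ingredients of that proof: the least-squares formula for the operators, the count of the polynomial degree, and the observation that first-order terms have mean zero.

The other tools are classical. Expanding a function of an estimator and taking expectations term by term is the delta method for moments \cite{O}; see \cite{KZ} for the bias of plug-in estimators in Gaussian models. For the explicit constants of linear systems, and only there, we use the formula of Isserlis and Wick \cite{I} and its standard interpretation in terms of traces; see, e.g., \cite{R}. We then count walks by encoding them, in the spirit of \cite{FK,AB}. The exact value of this count is known from work of Sommers and Khoruzhenko \cite{SK}, but our proofs do not depend on it.

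Section~\ref{sec:Prelim} recalls the learning problem. Section~\ref{sec:Bounds} proves the main result, Proposition~\ref{prop:Main}, and uses nothing from the later parts of the manuscript. Section~\ref{sec:Linear} adds explicit constants for linear systems, and Section~\ref{sec:Conc} concludes. All references to statements in \cite{UWWP} are to the arXiv version of July 2021.

\section{Preliminaries}\label{sec:Prelim}

Section~\ref{subsec:ROM} introduces polynomial systems and their reduced models. Section~\ref{subsec:OpInf} describes how these models are learned from noisy data in \cite{UWWP}.

\subsection{Polynomial systems and projection-based reduced models}\label{subsec:ROM}

For a vector $x$, let $x^j$ be the vector that lists each monomial of degree $j$ in the components of $x$ once. The high-dimensional system has states in $\R^N$, inputs in $\R^p$, and the right-hand side
\[
f(x,u)=\sum_{j=1}^{\ell}A_jx^j+Bu
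\]
of order $\ell\ge1$. Autonomous systems correspond to $p=0$. Fix $V\in\R^{N\times n}$ with orthonormal columns. The projected operators $\tilde A_1,\dots,\tilde A_\ell,\tilde B$ are the coefficient matrices in the identity
\begin{equation}\label{eq:Projected}
V^Tf(Vx,u)=\sum_{j=1}^{\ell}\tilde A_jx^j+\tilde Bu\,,\qquad x\in\R^n,\ u\in\R^p.
\end{equation}
We collect them in $\tilde O=[\tilde A_1,\dots,\tilde A_\ell,\tilde B]^T\in\R^{M\times n}$, where $M=p+\sum_{j=1}^{\ell}\binom{n+j-1}{j}$. Throughout, an initial state $\tilde x_0\in\R^n$ and inputs $u_0,u_1,\ldots\in\R^p$ for prediction are fixed. The reduced model is
\begin{equation}\label{eq:ROM}
\tilde x_{k+1}=\sum_{j=1}^{\ell}\tilde A_j\tilde x_k^j+\tilde Bu_k\,,\qquad k\ge0.
\end{equation}

\subsection{Learning reduced models from noisy re-projected data}\label{subsec:OpInf}

Let $\breve x_1,\dots,\breve x_K\in\R^n$ and $\breve u_1,\dots,\breve u_K\in\R^p$ be deterministic training states and inputs. Re-projection queries the noisy system at these points and projects the outcome,
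\begin{equation}\label{eq:Data}
\breve z_i=V^T\bigl(f(V\breve x_i,\breve u_i)+\xi_i\bigr)\,,\qquad i=1,\dots,K,
\end{equation}
where $\xi_1,\dots,\xi_K\sim N(0,\sigma^2I)$ are independent and $\sigma>0$. Set $\breve Z=[\breve z_1,\dots,\breve z_K]$ and $\Xi=[\xi_1,\dots,\xi_K]$. The data matrix $D\in\R^{K\times M}$ has the rows $[\breve x_i^T,(\breve x_i^2)^T,\dots,(\breve x_i^\ell)^T,\breve u_i^T]$. As in \cite{UWWP}, we assume throughout that $K\ge M$ and that $D$ has full rank. The noise-to-signal ratio is
\[
\eps=\frac{\sigma}{\smin(D)}\,,
\]
where $\smin(D)$ is the smallest singular value of $D$. Operator inference computes the minimizer $\hat O=[\hat A_1,\dots,\hat A_\ell,\hat B]^T$ of $\|DO-\breve Z^T\|_F^2$ and predicts with
\begin{equation}\label{eq:Learned}
\hat x_{k+1}=\sum_{j=1}^{\ell}\hat A_j\hat x_k^j+\hat Bu_k\,,\qquad \hat x_0=\tilde x_0.
\end{equation}

\section{Bounding errors of learned models with scalar moments}\label{sec:Bounds}

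All randomness enters the predictions through the operator error
\[
E=(\hat O-\tilde O)^T=[\hat A_1-\tilde A_1,\dots,\hat A_\ell-\tilde A_\ell,\hat B-\tilde B]\in\R^{n\times M}.
\]
Section~\ref{subsec:Operators} gives its distribution, and Section~\ref{subsec:States} deduces the bounds on the bias and the MSE.

\subsection{Error of inferred operators}\label{subsec:Operators}

The following is the usual description of a least-squares estimator, cf.~\cite[Proposition~1]{UWWP}. We include the proof for completeness.

\begin{proposition}\label{prop:Operators}
The rows of $E$ are independent with distribution $N(0,\Sigma)$, where $\Sigma=\sigma^2(D^TD)^{-1}$ and $\|\Sigma\|_2=\eps^2$. In particular, every entry of $E$ is a centered normal random variable with variance at most $\eps^2$, so that $\Exp[\hat O]=\tilde O$ and $\Exp[\|\hat O-\tilde O\|_F^2]\le nM\eps^2$.
\end{proposition}

\begin{proof}
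Equations \eqref{eq:Projected} and \eqref{eq:Data} give $\breve Z^T=D\tilde O+\Xi^TV$, and so the normal equations yield $E=V^T\Xi\,D(D^TD)^{-1}$. Because $V^TV=I$, the entries of $V^T\Xi$ are independent $N(0,\sigma^2)$ variables. This gives the distribution of the rows of $E$. The variance of an entry of $E$ is a diagonal entry of $\Sigma$ and hence is at most $\|\Sigma\|_2=\sigma^2/\smin(D)^2$.
\end{proof}

\subsection{Bias and mean-squared error of predicted states}\label{subsec:States}

\subsubsection{Expectations of polynomials in the operator error}

Let $P$ be a polynomial in the $nM$ entries of $E$ whose coefficients are deterministic scalars or vectors. Denote by $|P|_l$ the sum of the Euclidean norms of the coefficients of its monomials of degree $l$. Recall that, for even $l$, the $l$-th moment of a standard normal variable is $(l-1)!!=1\cdot3\cdots(l-1)$.

\begin{lemma}\label{lem:Poly}
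If $P$ has degree at most $d$ and $P(0)=0$, then
\[
\|\Exp[P(E)]\|_2\le\sum_{\substack{2\le l\le d\\ l\text{ even}}}(l-1)!!\,|P|_l\,\eps^l.
\]
\end{lemma}

\begin{proof}
A monomial of degree $l\ge1$ is a product $e_1\cdots e_l$ of entries of $E$, with repetitions allowed. If $l$ is odd, its expectation vanishes because $E$ and $-E$ have the same distribution. If $l$ is even, the inequality of arithmetic and geometric means and Proposition~\ref{prop:Operators} give
\[
\Exp[|e_1\cdots e_l|]\le\frac{\Exp[e_1^l]+\dots+\Exp[e_l^l]}{l}\le(l-1)!!\,\eps^l.
\]
Multiply by the norm of the coefficient and sum over the monomials of $P$.
\end{proof}

\subsubsection{Bounds for systems of any polynomial order}

We now obtain the main result, which contains \cite[Propositions~7 and~8]{UWWP}. Set $Q_0=0$ and $Q_{k+1}=1+\ell Q_k$, so that $Q_k=(\ell^k-1)/(\ell-1)$ for $\ell\ge2$ and $Q_k=k$ for $\ell=1$.

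\begin{proposition}\label{prop:Main}
For every $k\ge1$, there are finite constants $\bar C_l,\hat C_l\ge0$, which depend neither on $\sigma$ nor on $D$, such that the states of \eqref{eq:ROM} and \eqref{eq:Learned} satisfy
\[
\|\Exp[\hat x_k-\tilde x_k]\|_2\le\sum_{l=2}^{Q_k}\bar C_l\left(\frac{\sigma}{\smin(D)}\right)^l,
\qquad
\Exp[\|\hat x_k-\tilde x_k\|_2^2]\le\sum_{l=2}^{2Q_k}\hat C_l\left(\frac{\sigma}{\smin(D)}\right)^l.
\]
The constants with odd $l$ can be taken to be zero.
\end{proposition}

\begin{proof}
Substitute $\hat O=\tilde O+E^T$ into \eqref{eq:Learned} and regard the entries of $E$ as variables. By induction, $\hat x_k$ is a polynomial in these variables of degree at most $Q_k$. Indeed, $\hat x_0$ is constant, and a time step multiplies an operator entry by at most $\ell$ components of $\hat x_k$, which gives degree at most $1+\ell Q_k$. The coefficients are determined by $\tilde O,\tilde x_0,u_0,\dots,u_{k-1}$ and thus involve neither $\sigma$ nor $D$.

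At $E=0$ the models \eqref{eq:ROM} and \eqref{eq:Learned} coincide. Hence
\[
P(E)=\hat x_k-\tilde x_k\qquad\text{and}\qquad R(E)=P(E)^TP(E)=\|\hat x_k-\tilde x_k\|_2^2
\]
are polynomials that vanish at $0$ and have degrees at most $Q_k$ and $2Q_k$, respectively. Lemma~\ref{lem:Poly}, applied to $P$ and to $R$, gives the two bounds with $\bar C_l=(l-1)!!\,|P|_l$ and $\hat C_l=(l-1)!!\,|R|_l$ for even $l$.
\end{proof}

No smallness of $\eps$ is required, and constants that vanish can be increased to be positive as in \cite{UWWP}. The coefficients of $P$ and $R$ are themselves polynomials in the entries of $\tilde O,\tilde x_0,u_0,\dots,u_{k-1}$. The constants can therefore be chosen to depend only on $n,p,\ell,k$ and on an upper bound for the norms of these reduced quantities. In particular, neither the dimension $N$ nor the number of samples $K$ enters.

The proof in \cite{UWWP} expands $\hat x_k$ into matrix and Kronecker products, sorted by how often each of the $\ell+1$ blocks of $E$ occurs. It then transforms each block into a standard Gaussian matrix and separates these dependent matrices by repeated use of the Cauchy--Schwarz inequality. The moments of their spectral norms are bounded by combining Gordon's estimate of the expected norm with Gaussian concentration and integrating the tail. A second pass through the expansion gives the MSE. Lemma~\ref{lem:Poly} replaces all of these steps. Dependence causes no difficulty because the inequality of means bounds a product by a sum, and the MSE needs no argument of its own because the squared error is again a polynomial.

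\section{Explicit constants for linear systems}\label{sec:Linear}

For nonlinear systems, \cite{UWWP} leaves the constants unspecified. For $\ell=1$, explicit constants for the bias are stated in \cite[Proposition~3 and Corollary~4]{UWWP}. This section shows that concentration inequalities are not needed for these either. Section~\ref{subsec:Products} states a bound for matrix products, and Section~\ref{subsec:LinearBias} applies it to the bias.

\subsection{Expectations of matrix products}\label{subsec:Products}

Let $G$ be an $n\times n$ matrix with independent standard normal entries. Conjugating $G$ with a signed permutation matrix preserves its distribution, and so $\Exp[G^l]=\kappa_lI$ for a number $\kappa_l$. For example, $\kappa_2=1$, and $\kappa_l=0$ for odd $l$. The next lemma says that inserting deterministic factors of norm at most one cannot increase such an expectation. It is proved in Appendix~\ref{app:Products}.

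\begin{lemma}\label{lem:Products}
For $l\ge1$ and deterministic $W_1,\dots,W_{l-1}\in\R^{M\times n}$ and $w\in\R^M$,
\begin{equation}\label{eq:Products}
\|\Exp[EW_1\cdots EW_{l-1}Ew]\|_2\le\kappa_l\,\eps^l\,\|W_1\|_2\cdots\|W_{l-1}\|_2\|w\|_2.
\end{equation}
For even $l$, it holds that $\kappa_l\le n(n+2)\cdots(n+l-2)$.
\end{lemma}

\subsection{Bias of predicted states}\label{subsec:LinearBias}

Let $\ell=1$ and write $\tilde A=\tilde A_1$ and $\hat A=\hat A_1$. For a fixed time step $k\ge1$, define
\[
a_l=\binom{k}{l}\|\tilde A\|_2^{k-l}\|\tilde x_0\|_2+\sum_{i=l}^{k-1}\binom{i}{l}\|\tilde A\|_2^{i-l}\|\tilde Bu_{k-1-i}\|_2\,,
\qquad
b_{l,i}=\binom{i}{l-1}\|\tilde A\|_2^{i-l+1}\|u_{k-1-i}\|_2.
\]

\begin{proposition}\label{prop:Linear}
If $\ell=1$, then
\begin{equation}\label{eq:Linear}
\|\Exp[\hat x_k-\tilde x_k]\|_2\le\sum_{l=2}^{k}\kappa_l\Bigl(a_l+\sum_{i=l-1}^{k-1}b_{l,i}\Bigr)\left(\frac{\sigma}{\smin(D)}\right)^l.
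\end{equation}
Equality holds if the system is autonomous, $\tilde A=\lambda I$ with $\lambda\ge0$, and $D^TD$ is a multiple of the identity.
\end{proposition}

\begin{proof}
Split the $M\times M$ identity matrix as $[J_1,J_2]$, so that $\hat A=\tilde A+EJ_1$ and $\hat B=\tilde B+EJ_2$. Multiply out
\[
\hat x_k=(\tilde A+EJ_1)^k\tilde x_0+\sum_{i=0}^{k-1}(\tilde A+EJ_1)^i(\tilde B+EJ_2)u_{k-1-i}.
\]
The terms without $E$ add up to $\tilde x_k$. Among the terms with exactly $l\ge1$ factors $E$, there are $\binom{k}{l}$ that end in $\tilde x_0$, $\binom{i}{l}$ that end in $\tilde Bu_{k-1-i}$, and $\binom{i}{l-1}$ that end in $EJ_2u_{k-1-i}$. They contain $k-l$, $i-l$, and $i-l+1$ factors $\tilde A$, respectively. Each is a power of $\tilde A$ times a product of the form in \eqref{eq:Products}. Since $\|J_1\|_2,\|J_2\|_2\le1$ and $\kappa_1=0$, summing the bounds gives \eqref{eq:Linear}.

Under the additional conditions, $E$ is distributed as $\eps G$. The binomial theorem then gives $\Exp[\hat x_k-\tilde x_k]=\sum_{l=2}^k\binom{k}{l}\lambda^{k-l}\kappa_l\eps^l\,\tilde x_0$, whose norm is the right-hand side of \eqref{eq:Linear}.
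\end{proof}

To compare with \cite{UWWP}, set
\[
\alpha_l=\bigl(2\sqrt n+2^{1/l}\sqrt l\bigr)^l,\qquad
\beta_m=\bigl(2\sqrt n+2^{1/(2m)}\sqrt{2m}\bigr)^m\bigl(\sqrt n+\sqrt p+2\bigr).
\]
The coefficient of $\eps^l$ printed in \cite[Proposition~3]{UWWP} is $\alpha_la_l+\sum_i\beta_{i-l+1}b_{l,i}$. The index $i-l+1$ is a slip: it counts the factors $\tilde A$, whereas the argument there requires the number $l-1$ of factors $\hat A-\tilde A$. Appendix~\ref{app:Example} shows that the bound can fail as printed. The corrected coefficient is $\alpha_la_l+\beta_{l-1}\sum_ib_{l,i}$, and Lemma~\ref{lem:Products} gives, for $l\ge2$,
\[
\kappa_l\le\sqrt n\,(n+l-1)^{(l-1)/2}\le\sqrt n\,\bigl(\sqrt n+\sqrt{l-1}\bigr)^{l-1}\le\min\{\alpha_l,\beta_{l-1}\}.
\]
Thus \eqref{eq:Linear} implies the corrected bound. It also implies the bound for autonomous systems in \cite[Corollary~4]{UWWP}, which the slip does not affect. In the leading term, the factor $\alpha_2=(2\sqrt n+2)^2$ is replaced by $\kappa_2=1$.

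\section{Conclusions}\label{sec:Conc}

The bounds of \cite{UWWP} on the bias and the MSE rest on two facts. The entries of the operator error are centered and jointly Gaussian with standard deviations at most the noise-to-signal ratio, and the state error is a polynomial in these entries that vanishes at zero. Scalar moments suffice to pass from these facts to both bounds. The matrix structure is needed only for explicit constants, and for linear systems it yields a bound on the bias that can hold with equality.

\appendix

\section{Proof of Lemma~\ref{lem:Products}}\label{app:Products}

For odd $l$, both sides of \eqref{eq:Products} vanish by symmetry, so let $l=2m$. A pairing of a set is a partition into subsets with two elements. The formula of Isserlis \cite{I} states that centered, jointly Gaussian random variables $y_1,\dots,y_l$ satisfy
\begin{equation}\label{eq:Isserlis}
\Exp[y_1\cdots y_l]=\sum_{\pi}\prod_{\{s,t\}\in\pi}\Exp[y_sy_t],
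\end{equation}
where $\pi$ runs over the $(l-1)!!$ pairings of $\{1,\dots,l\}$.

We first prove \eqref{eq:Products}. Let $v\in\R^n$ be a unit vector and set $W_l=wv^T$, so that $v^TEW_1\cdots EW_{l-1}Ew=\tr(EW_1\cdots EW_l)$. By Proposition~\ref{prop:Operators}, the covariance of $(EW_s)_{ij}$ and $(EW_t)_{i'j'}$ is $\delta_{ii'}(W_s^T\Sigma W_t)_{jj'}$. Writing out the trace and applying \eqref{eq:Isserlis} gives
\begin{equation}\label{eq:Trace}
\Exp[\tr(EW_1\cdots EW_l)]=\sum_{\pi}\ \sum_{i_1,\dots,i_l=1}^{n}\ \prod_{\{s,t\}\in\pi}\delta_{i_si_t}\,(W_s^T\Sigma W_t)_{i_{s+1}i_{t+1}}\,,
\end{equation}
where position $l+1$ is identified with position $1$.

Fix $\pi$. For each $\{s,t\}\in\pi$, join the positions $s$ and $t$ by an edge that carries the identity matrix, and join $s+1$ and $t+1$ by an edge that carries $W_s^T\Sigma W_t$. Every position lies on one edge of each kind, so this multigraph is a disjoint union of cycles. Let $c(\pi)$ be their number. The sum over $i_1,\dots,i_l$ factors over the cycles. Each cycle contributes the trace of the product of the $n\times n$ matrices along it, transposed according to the direction in which their edges are traversed.

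Every square matrix $X$ satisfies $|\tr X|\le\operatorname{rank}(X)\|X\|_2$. The rank is at most $1$ for the cycle that contains $W_l$, and at most $n$ for the others. Over all cycles together, each $W_t$ occurs once and $\Sigma$ occurs $l/2$ times. Therefore
\[
|\Exp[\tr(EW_1\cdots EW_l)]|\le\Bigl(\sum_\pi n^{c(\pi)-1}\Bigr)\eps^l\,\|W_1\|_2\cdots\|W_{l-1}\|_2\|w\|_2.
\]
The calculation \eqref{eq:Trace} with $G$ in place of $E$, and with $n\times n$ identity matrices in place of $\Sigma$ and all $W_t$, shows that $n\kappa_l=\Exp[\tr G^l]=\sum_\pi n^{c(\pi)}$. The sum in parentheses is thus $\kappa_l$, and maximizing over $v$ proves \eqref{eq:Products}.

We now bound $\kappa_l=\Exp[(G^l)_{11}]$. By \eqref{eq:Isserlis}, it is the number of ways to choose a walk of $l$ steps on $\{1,\dots,n\}$ that starts and ends at $1$, with loops allowed, together with a pairing of its steps in which paired steps have the same origin and the same destination. We encode each such choice as follows. List the destinations of the $m$ pairs, ordered by their earlier steps, as $(j_1,\dots,j_m)$. If a vertex $q$ occurs $d_q$ times in this list, then the walk enters $q$ exactly $2d_q$ times and, being closed, also leaves it $2d_q$ times. These departures are paired among themselves. Numbering them in order of time gives a pairing $\pi_q$ of $\{1,\dots,2d_q\}$.

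The list and the pairings $\pi_1,\dots,\pi_n$ determine the walk and its pairing. Indeed, start at $1$, and at the $r$-th departure from a vertex $q$ look up the partner $r'$ of $r$ in $\pi_q$. If $r'<r$, the step repeats the $r'$-th departure from $q$ and is paired with it. Otherwise it leads to the next unused entry of the list. Hence, with $(-1)!!=1$ and independent standard normal variables $g_1,\dots,g_n$,
\[
\kappa_l\le\sum_{j_1,\dots,j_m=1}^{n}\ \prod_{q=1}^n(2d_q-1)!!
=\sum_{j_1,\dots,j_m=1}^{n}\Exp[g_{j_1}^2\cdots g_{j_m}^2]
=\Exp[(g_1^2+\dots+g_n^2)^m].
\]
The right-hand side is the $m$-th moment $n(n+2)\cdots(n+2m-2)$ of the chi-squared distribution with $n$ degrees of freedom. \qed

\medskip
The count loses exactly a factor $n$, because it is shown in \cite{SK} that $\Exp[\tr G^{2m}]=n(n+2)\cdots(n+2m-2)$.

\section{An example concerning the printed constants for linear systems}\label{app:Example}

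Let $N=n=p=\ell=1$, $V=1$, $f=0$, and $\sigma=\sqrt2$. Query the system at the state-input pairs $(1,1)$ and $(3,-3)$, and any number of times at $(0,0)$, so that $K$ can be arbitrarily large. Then
\[
D^TD=\begin{bmatrix}10&-8\\-8&10\end{bmatrix},\qquad
\Sigma=\frac19\begin{bmatrix}5&4\\4&5\end{bmatrix},\qquad \eps=1.
\]
Predict with $\tilde x_0=0$, $u_0=1$, and $u_i=0$ for $i\ge1$. Then $\tilde x_k=0$ and $\hat x_k=\hat A^{k-1}\hat B$, and \eqref{eq:Isserlis} gives, for even $k\ge2$,
\[
\Exp[\hat x_k-\tilde x_k]=\frac49\Bigl(\frac59\Bigr)^{k/2-1}(k-1)!!\,.
\]
All $a_l$ and $b_{l,i}$ vanish except for $b_{k,k-1}=1$. The bound printed in \cite[Proposition~3]{UWWP} therefore equals $\beta_0$, which is $4$ if its zeroth power is read as $1$. The bias exceeds $40$ at $k=10$. It is also unbounded in $k$, so no other finite reading of $\beta_0$ helps.

\end{document}
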